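\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}

\begin{document}
\title{A Short Analysis of the Decentralized Momentum Method\\ for Nonconvex-PL Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized minimax optimization arises when several clients train a robust or adversarial model without a server. For problems that are nonconvex in the primal variable and Polyak-\L ojasiewicz (PL) in the dual variable, Huang and Chen introduced the DM-GDA method and stated a convergence rate of $O(T^{-1/3})$, based on a Lyapunov function with twelve terms. We give a self-contained analysis of about two pages. It treats descent ascent as gradient descent on one function with a fixed relative error, so that the rest of the proof never distinguishes the two variables. The original statement needs one correction. It combines a single initial sample with momentum weights of order $T^{-2/3}$, and we show by an example that this combination gives only about $T^{-1/6}$. We prove the stated rate, under the original assumptions and for the whole stated range of step-size ratios, either with the original weights and $T^{1/3}$ initial samples, or with one initial sample and weights $(t+1)^{-2/3}$. In both cases the gradient complexity is $O(\epsilon^{-3})$.
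\end{abstract}

\section{Introduction}
Adversarial training and distributionally robust learning lead to minimax problems, and their data are often held by clients that can talk only to their neighbors. With $m$ clients, the problem is
\begin{align}\label{eq:problem}
\min_{x\in\R^d}\max_{y\in\R^p}\ f(x,y)\equiv\frac1m\sum_{i=1}^m f^i(x,y),\qquad f^i(x,y)=\E_{\xi^i\sim\mathcal D^i}[f^i(x,y;\xi^i)].
\end{align}
The distributions $\mathcal D^i$ may differ. No convexity or concavity is assumed, but the inner maximization satisfies the PL condition. The goal is to make the gradient of $F(x)=\max_y f(x,y)$ small.

\citet{huang2023} proposed the decentralized momentum-based gradient descent ascent (DM-GDA) method for this problem. Their Theorem~1 asserts that the averaged iterates satisfy
\begin{align}\label{eq:target}
\frac1T\sum_{t=1}^T\E\|\nabla F(\bar x_t)\|\le O\Big(\frac1{T^{1/3}}+\frac{\sigma^2}{T^{1/3}}\Big).
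\end{align}
Their argument derives a recursion for $F$, another for the gap $F-f$, and primal and dual versions of four error recursions. These are combined in a Lyapunov function with twelve terms and eight weight sequences that must be tuned against each other.

\begin{table}[t]
\centering
\caption{Rates for the average expected gradient norm, with steps of order $T^{-1/3}$. Here $b$ is the number of initial samples per client and $\alpha_t$ is the momentum weight. Problem constants are omitted.}
\label{tab:1}
\smallskip
\small
\begin{tabular}{c|c|c|c|c}
\hline
\textbf{Algorithm} & \textbf{Reference} & $b$ & $\alpha_t$ & \textbf{Rate}\\ \hline
GT-HSGD (minimization) & \citet{xin2021} & $T^{1/3}$ & $T^{-2/3}$ & $T^{-1/3}$\\
STORM (minimization, $m=1$) & \citet{jiang2026} & $1$ & $t^{-2/3}$ & $T^{-1/3}$\\
DM-GDA & \citet{huang2023} & $1$ & $T^{-2/3}$ & $T^{-1/3}$ (claimed)\\ \hline
DM-GDA & Theorem~\ref{th:main}(a) & $T^{1/3}$ & $T^{-2/3}$ & $T^{-1/3}$\\
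DM-GDA & Theorem~\ref{th:main}(b) & $1$ & $t^{-2/3}$ & $T^{-1/3}$\\
DM-GDA & Theorem~\ref{th:main}(c), Prop.~\ref{prop:lower} & $1$ & $T^{-2/3}$ & $T^{-1/6}$ (nearly tight)\\ \hline
\end{tabular}
\end{table}

In this paper we replace that construction with a direct argument. Our contributions are:
\begin{itemize}
\item[(1)] We reduce the minimax part of the analysis to one deterministic inequality (Lemma~\ref{lem:descent}). In the norm defined by the step sizes, the descent ascent direction is the gradient of $2F-f$ up to a relative error of $1/\sqrt2$. No recursion for the dual gap is needed, and neither are the error bound, quadratic growth or stability of the maximizers.
\item[(2)] We bound all stochastic and network errors together. Their total is controlled by the total squared movement of the iterates, and the movement is controlled by the errors times the squared step size. One substitution ends the proof, with no weights to tune. The proof quotes no lemma from earlier work.
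\item[(3)] We show that \eqref{eq:target} is false for the exact combination of initialization and weights printed in \citet{huang2023}, so that version cannot be proved. Our theorem gives \eqref{eq:target} when either one of the two is adjusted. For the printed combination it gives the correct rate up to a factor $\log\log T$ (Table~\ref{tab:1}).
\end{itemize}
The resulting complexity $O(\epsilon^{-3})$ has the order of the lower bound of \citet{arjevani2023} for nonconvex minimization with mean-square smooth stochastic gradients.

\section{Related Works}
This section recalls the closest results and identifies the ideas we borrow.

\subsection{Decentralized Minimization}
The gradient estimator in DM-GDA and its error recursion are due to \citet{cutkosky2019} and \citet{trandinh2022}. \citet{xin2021} combined it with gradient tracking and obtained the rate $O((mT)^{-1/3})$ with an initial batch. Their proof sums the error recursions over time, and it is the closest predecessor of our stochastic and network estimates. Closing a cycle of bounds between whole sequences is the small-gain method, which \citet{nedic2017} applied to gradient tracking. For single-machine minimization, \citet{jiang2026} avoid both the initial batch and a logarithmic factor by pairing a constant step with weights of order $t^{-2/3}$. Case (b) of our theorem uses the same pairing.

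\subsection{Decentralized Minimax Optimization}
For strongly concave inner problems, variance-reduced decentralized methods were analyzed by \citet{xian2021}, \citet{chen2022} and \citet{mancino2023}. For the PL case, the later DAMA framework of \citet{cai2025} covers a family of estimators and communication schemes, with its analysis in a companion paper. It reports a leading complexity term $O(\kappa^3\epsilon^{-3}/m)$, where $\kappa$ is the condition number, and explicit network terms. Our argument gives the same powers of $\kappa$, $\epsilon$ and $m$ (Remarks~\ref{rem:complexity} and~\ref{rem:speedup}). We do not optimize the dependence on the spectral gap.

Differentiability of $F$ under the PL condition is known from \citet{nouiehed2019}, and we reprove what we need. That paper and \citet{lin2020} view descent ascent as inexact descent on $F$, with a dual error that is controlled separately. Potentials of the form $F+c(F-f)$ come from \citet{yang2020,yang2022}. We take $c=1$. What we add is the relative-error treatment of this potential, the short analysis it permits, and the counterexample.

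\section{Preliminaries}
\subsection{Notations}
We write $z=(x,y)$ and $\nabla=(\nabla_x,\nabla_y)$. A bold letter denotes a stack $\ba=(a^1,\dots,a^m)$ of vectors in $\R^{d+p}$, and a single vector is identified with the constant stack. Put
\[
\|\ba\|^2=\frac1m\sum_{i=1}^m\|a^i\|^2,\qquad \bar a=\frac1m\sum_{i=1}^m a^i,\qquad \ba^\perp=\ba-\bar a,\qquad (W\ba)^i=\sum_{j=1}^mW_{ij}a^j .
\]
Then $\|\ba\|^2=\|\bar a\|^2+\|\ba^\perp\|^2$. The stack of local gradients is $\bg(\bz)=(\nabla f^i(z^i))_i$. For a random sequence we write
\[
S(\ba)=\sum_{t=0}^T\E\|\ba_t\|^2 .
\]

\subsection{Mild Assumptions}
The assumptions are those of \citet{huang2023}. The fifth is their standing PL hypothesis, which they leave unnumbered.

\begin{assumption}\label{ass:1}
The mixing matrix $W$ of the network is symmetric and doubly stochastic, and $\nu=\|W-\mathbf 1\mathbf 1^T/m\|_2<1$.
\end{assumption}
\begin{assumption}\label{ass:2}
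Each of $\nabla_xf^i(x,y;\xi^i)$ and $\nabla_yf^i(x,y;\xi^i)$ is $L_f$-Lipschitz in $x$ and $L_f$-Lipschitz in $y$.
\end{assumption}
\begin{assumption}\label{ass:3}
Each of these two stochastic partial gradients is unbiased and has variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}\label{ass:4}
$F^*=\inf_xF(x)>-\infty$.
\end{assumption}
\begin{assumption}\label{ass:5}
Each $f(x,\cdot)$ attains its maximum, and for some $\mu>0$ and all $x,y$,
\[
\|\nabla_yf(x,y)\|^2\ge2\mu\big(F(x)-f(x,y)\big).
\]
\end{assumption}

As in that paper, $\kappa=L_f/\mu$ and $L=L_f(1+\kappa/2)$. We take $\mu\le L_f$. This is automatic unless $f$ does not depend on $y$, and without it only constants would change.

By Assumption~\ref{ass:1}, $W$ preserves averages and $\|(W\ba)^\perp\|\le\nu\|\ba^\perp\|$. By Assumptions~\ref{ass:2} and~\ref{ass:3}, the full stochastic gradients are $2L_f$-Lipschitz and have variance at most $2\sigma^2$. All the Lipschitz bounds pass to $f^i$ and $f$ by averaging.

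\subsection{Useful Lemmas}
We use one fact about nonnegative numbers, obtained by summing over $t$. If $0<\delta\le1$, then
\begin{align}\label{eq:sum}
a_t\le(1-\delta)a_{t-1}+c_t\quad(1\le t\le T)\qquad\Longrightarrow\qquad\sum_{t=0}^Ta_t\le\frac1\delta\Big(a_0+\sum_{t=1}^Tc_t\Big).
\end{align}
The PL condition enters only through the following lemma.

\begin{lemma}\label{lem:F}
The function $F$ is differentiable, and for all $x,a\in\R^d$ and $y\in\R^p$,
\begin{align}
F(x+a)&\le F(x)+\langle\nabla F(x),a\rangle+\Big(L-\frac{L_f}2\Big)\|a\|^2,\label{eq:F1}\\
\|\nabla F(x)-\nabla_xf(x,y)\|^2&\le\frac{2L}\mu\|\nabla_yf(x,y)\|^2.\label{eq:F2}
\end{align}
\end{lemma}
\begin{proof}
Let $y^*$ maximize $f(x,\cdot)$. Since $\nabla_yf(x,y^*)=0$, the PL condition at $(x+a,y^*)$ gives
\[
0\le F(x+a)-f(x+a,y^*)\le\frac{L_f^2}{2\mu}\|a\|^2 .
\]
Hence $\nabla F(x)$ exists and equals $\nabla_xf(x,y^*)$. Smoothness of $f(\cdot,y^*)$ then gives \eqref{eq:F1}, because $\frac{L_f}2+\frac{L_f^2}{2\mu}=L-\frac{L_f}2$.

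Next let $r=\nabla F(x)-\nabla_xf(x,y)$. By \eqref{eq:F1} and smoothness of $f(\cdot,y)$,
\[
0\le F(x+a)-f(x+a,y)\le F(x)-f(x,y)+\langle r,a\rangle+L\|a\|^2 .
\]
Taking $a=-r/(2L)$ gives $\|r\|^2\le4L(F(x)-f(x,y))$. The PL condition now yields \eqref{eq:F2}.
\end{proof}

\section{Decentralized Nonconvex-PL Minimax Optimization}
This section recalls DM-GDA in stacked form. Its parameters are a primal step $\gamma$, a dual step $\lambda$, a damping factor $\eta\in(0,1]$ and deterministic weights $\alpha_t\in(0,1]$. As in the original theorem, $\eta$ is constant and both variables use the same weights ($\beta_t=\alpha_t$ in the original notation). Put
\[
\theta=\gamma/\lambda,\qquad D=\mathrm{diag}(\theta I_d,\,-I_p),\qquad \bg_t(\bz)=\big(\nabla f^i(z^i;\xi^i_t)\big)_i ,
\]
where $D$ acts on each client's vector and all samples $\xi_t^i\sim\mathcal D^i$ are independent.

The starting stack $\bz_0$ is arbitrary and deterministic. Client $i$ forms $u^i_0$ by averaging $b$ independent stochastic gradients at $z^i_0$, and $\bw_0=W\bu_0$. For $t=1,\dots,T$, the method computes
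\begin{align}
\bz_t&=(1-\eta)\bz_{t-1}+\eta\big(W\bz_{t-1}-\lambda D\bw_{t-1}\big),\label{eq:z}\\
\bu_t&=\bg_t(\bz_t)+(1-\alpha_t)\big(\bu_{t-1}-\bg_t(\bz_{t-1})\big),\label{eq:u}\\
\bw_t&=W(\bw_{t-1}+\bu_t-\bu_{t-1}).\label{eq:w}
\end{align}
These are lines 5--6, 8--9 and 10--11 of Algorithm~1 of \citet{huang2023}, which has $b=1$. For the analysis we also define $\bz_{T+1}$ by \eqref{eq:z}. Averaging \eqref{eq:w} and \eqref{eq:z} over the clients gives, by induction,
\begin{align}\label{eq:mean}
\bar w_t=\bar u_t,\qquad \bar z_{t+1}=\bar z_t-\lambda\eta D\bar w_t .
\end{align}

\section{Convergence Analysis}
This section states three lemmas and the main theorem, whose proofs are in the Appendix. Assumptions~\ref{ass:1}--\ref{ass:5} hold throughout. We fix any $\Lambda>0$ and take the step sizes of the original theorem:
\begin{align}\label{eq:steps}
0<\lambda\le\Lambda,\qquad 0<\gamma\le\frac{\lambda\mu}{16L}.
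\end{align}
We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $\nu$, $L_f$ and $\Lambda$.

Define the potential and the initial quantity
\[
V(x,y)=2F(x)-f(x,y)-F^*\ge0,\qquad
\Delta=\frac{V(\bar z_0)}\lambda+\frac{\|\bz_0^\perp\|^2}{\lambda^2}+\|\bg(\bz_0)\|^2 .
\]
The first lemma concerns one step in an arbitrary direction. After it, the minimax structure is not used again.

\begin{lemma}\label{lem:descent}
For all $z=(x,y)$, all $v\in\R^{d+p}$ and $0<h\le1/(4L_f)$,
\[
\theta\|\nabla F(x)\|^2+\|Dv\|^2\le\frac{20}h\big(V(z)-V(z-hDv)\big)+24\|v-\nabla f(z)\|^2 .
\]
\end{lemma}

The next two lemmas bound the errors by the movement $\bs_t=\bz_{t+1}-\bz_t$. Let $\be_t=\bu_t-\bg(\bz_t)$ and $\alpha=\min_{1\le t\le T}\alpha_t$, and set
\[
n_0=\frac1b,\qquad n_t=(1-\alpha_t)^2n_{t-1}+\alpha_t^2,\qquad N=\sum_{t=0}^Tn_t .
\]
Thus $n_t$ is the variance that the estimator would have under unit noise if the iterates stood still.

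\begin{lemma}\label{lem:est}
$S(\be)\le4\sigma^2N+8L_f^2\,S(\bs)/\alpha$.
\end{lemma}

\begin{lemma}\label{lem:net}
$S(\bw^\perp)+\lambda^{-2}S(\bz^\perp)\lesssim\Delta/\eta+S(\bs)+S(\be)$.
\end{lemma}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:1}--\ref{ass:5} and \eqref{eq:steps} hold. There is $c=c(\nu,L_f,\Lambda)>0$ such that, whenever $\lambda\eta\le c\sqrt\alpha$,
\begin{align}\label{eq:main}
\sum_{t=0}^T\E\|\nabla F(\bar x_t)\|^2\lesssim\frac\lambda\gamma\Big(\frac\Delta\eta+\sigma^2N\Big).
\end{align}
In particular, fix $\gamma$ and $\lambda$, and let $\eta=\Theta(T^{-1/3})$ with $\lambda\eta\le c\sqrt\alpha$. Then
\[
\frac1T\sum_{t=1}^T\E\|\nabla F(\bar x_t)\|\le O\Big(\frac{1+\sigma}{T^{1/3}}\Big)\le O\Big(\frac1{T^{1/3}}+\frac{\sigma^2}{T^{1/3}}\Big)
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $\alpha_t=\Theta(T^{-2/3})$ uniformly in $t$, and $b\ge T^{1/3}$;
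\item[(b)] $\alpha_t=(t+1)^{-2/3}$ and $b=1$.
\end{itemize}
The same average is $O(T^{-1/3}+\sigma T^{-1/6})$ in the case
\begin{itemize}
\item[(c)] $\alpha_t=\Theta(T^{-2/3})$ uniformly in $t$, and $b=1$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:complexity}
Each client evaluates $4T+2b$ stochastic partial gradients. So case (a) with $b=\lceil T^{1/3}\rceil$ and case (b) both have gradient complexity $O(\epsilon^{-3})$. For the largest $\gamma$ in \eqref{eq:steps} we have $\lambda/\gamma\le24\kappa^2$, and the complexity is $O(\kappa^3\epsilon^{-3})$.
\end{remark}

\begin{remark}
The original statement writes the orders of $\eta$ and $\alpha_t$ with $O(\cdot)$, and its proof uses them as exact orders, as we do. The condition $\lambda\eta\le c\sqrt\alpha$ restricts only their unspecified constants, and any given constants are allowed when $\lambda$ is small enough. The original proof needs a condition of the same kind: its bound on $\lambda$ implies $\lambda\eta L_f\le\sqrt{m\alpha_t}/8$. Remark~\ref{rem:speedup} recovers the factor $\sqrt m$. That proof also imposes $\gamma\le\lambda/(108\kappa^2)$, which we do not need.
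\end{remark}

Case (c) is the combination printed in \citet{huang2023}. Its slower rate is a property of the algorithm.

\begin{proposition}\label{prop:lower}
There is a single instance of \eqref{eq:problem}, satisfying Assumptions~\ref{ass:1}--\ref{ass:5} with $m=2$, $d=p=1$ and $L_f=\mu=\sigma=1$, with the following property. Fix any $\gamma,\lambda>0$, and run DM-GDA from $\bz_0=0$ with $b=1$, $\eta=\Theta(T^{-1/3})$ and $\alpha_t=\Theta(T^{-2/3})$ uniformly in $t$. Then, for infinitely many $T$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla F(\bar x_t)\|\ge\frac{T^{-1/6}}{20\log_2\log_2T}.
\]
\end{proposition}

\begin{remark}
The gap in the original proof is at time zero. That proof requires the Lyapunov weights $\rho_{x,t}=9\gamma\eta/(2\alpha_t)$ to satisfy $\rho_{x,t}\le\rho_{x,t-1}$ for $t\ge1$. It then removes the initial estimation error by setting $\rho_{x,0}=9\gamma\eta/2$. These two choices are compatible only if $\alpha_1\ge1$.
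\end{remark}

\section{Conclusion}
We analyzed DM-GDA through one descent inequality for $2F-f$ and one bound on the total error. This gives the complexity $O(\epsilon^{-3})$ for decentralized nonconvex-PL problems without an elaborate Lyapunov function. It also identifies the role of the first gradient estimate: that estimate must be accurate or be forgotten quickly, since otherwise the rate can fall to about $T^{-1/6}$.

\appendix
\section{Appendix}
Section~\ref{app:upper} proves the three lemmas and Theorem~\ref{th:main}. Section~\ref{app:lower} gives the counterexample, which the theorem does not use.

\subsection{Convergence Analysis of the DM-GDA Algorithm}\label{app:upper}
By \eqref{eq:steps} we have $2L\theta\le\mu/8\le L_f$. In particular $\theta\le1$ and $\|D\|\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Use the norm $|v|^2=\theta\|v_x\|^2+\|v_y\|^2$, which satisfies $\|Dv\|\le|v|\le\|v\|$. Put
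\[
g=\nabla f(z),\qquad r=\nabla F(x)-g_x,\qquad q=(g_x+2r,\ g_y).
\]
Since $\nabla V(z)=(q_x,-q_y)$, the number $\langle\nabla V(z),Dv\rangle$ is the inner product of $q$ and $v$ associated with $|\cdot|$. By \eqref{eq:F2} we have $\theta\|r\|^2\le\frac18\|g_y\|^2$. This gives the relative error bound
\[
|q-g|^2=4\theta\|r\|^2\le\tfrac12|q|^2 .
\]
Hence $|q-v|^2\le|q|^2+2|v-g|^2$, and
\[
2\langle\nabla V(z),Dv\rangle=|q|^2+|v|^2-|q-v|^2\ge|v|^2-2|v-g|^2 .
\]
By \eqref{eq:F1} and the $2L_f$-smoothness of $f$,
\[
V(z+a)\le V(z)+\langle\nabla V(z),a\rangle+2L\|a_x\|^2+L_f\|a_y\|^2 .
\]
For $a=-hDv$, the last two terms total at most $L_fh^2|v|^2\le\frac h4|v|^2$. Therefore
\[
|v|^2\le\frac4h\big(V(z)-V(z-hDv)\big)+4|v-g|^2 .
\]
Finally, $\theta\|\nabla F(x)\|^2\le2\theta\|g_x\|^2+2\theta\|r\|^2\le2|g|^2\le4|v|^2+4|v-g|^2$. So the left side of the lemma is at most $5|v|^2+4|v-g|^2$, and the last display completes the proof.
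\end{proof}

By induction, Assumptions~\ref{ass:2} and~\ref{ass:3} make $\bz_t$, $\bu_t$ and $\bw_t$ square integrable. Thus every sum $S(\cdot)$ below is finite.

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Write $\tilde\bg_t=\bg_t-\bg$. By \eqref{eq:u},
\[
\be_t=(1-\alpha_t)\be_{t-1}+\bzeta_t,\qquad
\bzeta_t=\alpha_t\tilde\bg_t(\bz_t)+(1-\alpha_t)\big(\tilde\bg_t(\bz_t)-\tilde\bg_t(\bz_{t-1})\big).
\]
The samples drawn before time $t$ determine $\bz_t$, $\bz_{t-1}$ and $\be_{t-1}$. Conditionally on them, $\bzeta_t$ has mean zero. Since centering does not increase a second moment,
\begin{align}\label{eq:storm}
\E\|\be_t\|^2=(1-\alpha_t)^2\E\|\be_{t-1}\|^2+\E\|\bzeta_t\|^2,\qquad
\E\|\bzeta_t\|^2\le4\sigma^2\alpha_t^2+8L_f^2\E\|\bs_{t-1}\|^2 .
\end{align}
Let $a_t=\max\{0,\ \E\|\be_t\|^2-4\sigma^2n_t\}$. Then $a_0=0$, because $\E\|\be_0\|^2\le2\sigma^2/b$. Subtracting the recursion for $4\sigma^2n_t$ from \eqref{eq:storm} gives $a_t\le(1-\alpha)a_{t-1}+8L_f^2\E\|\bs_{t-1}\|^2$. Now apply \eqref{eq:sum}.
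\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
By \eqref{eq:w} and \eqref{eq:z},
\[
\|\bw_t^\perp\|\le\nu\|\bw_{t-1}^\perp\|+\|\bu_t-\bu_{t-1}\|,\qquad
\|\bz_t^\perp\|\le\big(1-\eta(1-\nu)\big)\|\bz_{t-1}^\perp\|+\lambda\eta\|\bw_{t-1}^\perp\| .
\]
Square these using the convexity bound $((1-\delta)A+B)^2\le(1-\delta)A^2+B^2/\delta$, with $\delta=1-\nu$ and $\delta=\eta(1-\nu)$ respectively. Since $\|\bw_0^\perp\|\le\|\bu_0\|$, \eqref{eq:sum} gives
\[
S(\bw^\perp)\lesssim\E\|\bu_0\|^2+\sum_{t=1}^T\E\|\bu_t-\bu_{t-1}\|^2,\qquad
S(\bz^\perp)\lesssim\frac{\|\bz_0^\perp\|^2}\eta+\lambda^2S(\bw^\perp).
\]
The lemma follows from $\|\bu_0\|\le\|\bg(\bz_0)\|+\|\be_0\|$ and $\|\bu_t-\bu_{t-1}\|\le2L_f\|\bs_{t-1}\|+\|\be_t\|+\|\be_{t-1}\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose that $\lambda\eta\le1/(4L_f)$, which our choice of $c$ will ensure. Put
\[
B=\frac\Delta\eta+\sigma^2N,\qquad \mathcal E=S(\be)+S(\bw^\perp)+\lambda^{-2}S(\bz^\perp).
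\]
Lemmas~\ref{lem:est} and~\ref{lem:net} give
\begin{align}\label{eq:A}
\mathcal E\lesssim B+S(\bs)/\alpha .
\end{align}
By \eqref{eq:mean}, $\|\bar w_t-\nabla f(\bar z_t)\|\le\|\bar e_t\|+2L_f\|\bz_t^\perp\|$. Apply Lemma~\ref{lem:descent} with $z=\bar z_t$, $v=\bar w_t$ and $h=\lambda\eta$, and sum over $0\le t\le T$. The values of $V\ge0$ telescope, so
\begin{align}\label{eq:B}
\theta\sum_{t=0}^T\E\|\nabla F(\bar x_t)\|^2+S(D\bar w)\lesssim B+\mathcal E .
\end{align}
By \eqref{eq:z}, $\bs_t=\lambda\eta\big(\lambda^{-1}(W-I)\bz_t^\perp-D\bw_t^\perp-D\bar w_t\big)$. Hence \eqref{eq:B} gives $S(\bs)\lesssim\lambda^2\eta^2(B+\mathcal E)$. Substituting this in \eqref{eq:A}, we obtain
\[
\mathcal E\le C_0B+C_0\frac{\lambda^2\eta^2}\alpha(B+\mathcal E)
\]
for some $C_0=C_0(\nu,L_f,\Lambda)$. Take $c=\min\{1/(4L_f),\,(2C_0)^{-1/2}\}$. Then $\mathcal E\le(2C_0+1)B$, and \eqref{eq:B} proves \eqref{eq:main}.

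For the rates, the Cauchy--Schwarz inequality and \eqref{eq:main} bound the average gradient norm by $O(T^{-1/3}+\sigma\sqrt{N/T})$. It remains to estimate $N$.

In cases (a) and (c), \eqref{eq:sum} gives
\[
N\le\frac1\alpha\Big(\frac1b+\sum_{t=1}^T\alpha_t^2\Big)=O\Big(\frac{T^{2/3}}b+T^{1/3}\Big).
\]
In case (b), put $\alpha_0=1=n_0$. From $1/\alpha_t\le1/\alpha_{t-1}+1$ we get $(1-\alpha_t)\alpha_{t-1}\le\alpha_t$. By induction $n_t\le(1-\alpha_t)\alpha_t+\alpha_t^2=\alpha_t$, so $N\le3(T+1)^{1/3}$.
\end{proof}

\begin{remark}[Linear speedup]\label{rem:speedup}
The original theorem claims no gain from $m$, but two further observations provide one. First, the clients' noises are conditionally independent and centered. Thus $\E\|\bar\zeta_t\|^2=\E\|\bzeta_t\|^2/m$, and likewise for $\be_0$, which gives $S(\bar e)=S(\be)/m$. Second, by \eqref{eq:storm},
\[
\E\|\be_t-\be_{t-1}\|^2=\alpha_t^2\E\|\be_{t-1}\|^2+\E\|\bzeta_t\|^2\le\E\|\be_{t-1}\|^2-\E\|\be_t\|^2+2\E\|\bzeta_t\|^2 .
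\]
Sum this over $t$ and use $\|\bu_t-\bu_{t-1}\|\le2L_f\|\bs_{t-1}\|+\|\be_t-\be_{t-1}\|$. Then $S(\be)$ in Lemma~\ref{lem:net} can be replaced by $\sigma^2Q$, where $Q=1/b+\sum_t\alpha_t^2$.

Now put $S(\bar e)$ in place of $S(\be)$ in $\mathcal E$, and $N/m+Q$ in place of $N$ in $B$. Inequality \eqref{eq:A} becomes $\mathcal E\lesssim B+(1+\frac1{m\alpha})S(\bs)$, and \eqref{eq:B} is unchanged. So \eqref{eq:main} holds with $N/m+Q$ in place of $N$ whenever $\lambda\eta\le c'\min\{1,\sqrt{m\alpha}\}$, for some $c'=c'(\nu,L_f,\Lambda)$. For $T\ge m^2$, take $\alpha_t=m^{1/3}T^{-2/3}$, $b=\lceil T^{1/3}\rceil$ and $\eta$ a small constant multiple of $m^{2/3}T^{-1/3}$. Then $N\le2(mT)^{1/3}$ and $Q\le2$, and the rate is $O((1+\sigma)(mT)^{-1/3})$.
\end{remark}

\subsection{Lower Bound for a Single Initial Sample}\label{app:lower}
The error of the first sample persists for about $T^{2/3}$ steps. In the example it pushes the iterate over a hill whose far side is a long gentle slope. Stretches of constant slope are a standard device in lower bounds for gradient methods; see, for example, \citet{ha2026}.

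We use Hoeffding's inequality: if $X_j\in[-1,1]$ are independent and centered, then
\[
\Pr\Big(\Big|\sum_jc_jX_j\Big|>r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_jc_j^2}\Big).
\]

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{The instance.} Let $T_k=2^{2^k}$ and $R_k=T_k^{1/3}/k$. Let $\phi_k$ be the tent function that rises linearly from $0$ at $R_k$ to $R_k/4$ at $2R_k$, and falls linearly to $0$ at $2R_k+\sqrt{T_k}$. Its falling slope is $-\delta_k$, where $\delta_k=T_k^{-1/6}/(4k)$. Since $R_{k+1}=T_k^{2/3}/(k+1)$, there is $k_0$ such that the tents with $k\ge k_0$ have disjoint supports and $R_k\ge1$. Put
\[
\phi=\sum_{k\ge k_0}\phi_k,\qquad F(x)=\int_x^{x+1}\phi(s)\,ds,\qquad f^i(x,y;\xi)=F(x)+\xi x-\frac{y^2}2,
\]
with $\xi$ uniform on $\{-1,1\}$, and let $W_{ij}=1/2$ for $i,j\in\{1,2\}$.

The function $\phi$ is nonnegative and $\frac14$-Lipschitz. So $F\ge0$, $|F'|\le\frac14$, and $F'$ is $\frac12$-Lipschitz. All five assumptions hold with $L_f=\mu=\sigma=1$, and $\max_yf(x,y)=F(x)$. Moreover $F'=-\delta_k$ on $I_k=[2R_k,\sqrt{T_k}]$.

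\emph{The noise.} Take $T=T_k$ with $k\to\infty$, and put $h=\gamma\eta=\Theta(T^{-1/3})$ and $\alpha'=\max_t\alpha_t$. Both clients have the same iterate $x_t$, and
\[
x_{t+1}=x_t-h\big(F'(x_t)+\varepsilon_t\big),\qquad \varepsilon_0=\bar\xi_0,\qquad \varepsilon_t=(1-\alpha_t)\varepsilon_{t-1}+\alpha_t\bar\xi_t .
\]
Let $P_t=\prod_{j=1}^t(1-\alpha_j)$ and $M_t=\sum_{s<t}(\varepsilon_s-P_s\bar\xi_0)$. Unrolling the recursion shows that $M_t$ is a linear combination of $\bar\xi_1,\dots,\bar\xi_{t-1}$ with deterministic coefficients in $[0,\alpha'/\alpha]$. Since $\alpha'/\alpha=O(1)$, Hoeffding's inequality and a union bound show that the event
\[
\bar\xi_0=-1\quad\text{and}\quad\max_{t\le T}|M_t|\le T^{3/5}
\]
has probability $\frac14-o(1)$. On this event, $\hat x_t=x_t+hM_t$ satisfies
\[
\hat x_0=0,\qquad \hat x_{t+1}-\hat x_t=h\big(P_t-F'(x_t)\big),\qquad \max_{t\le T}|\hat x_t-x_t|=o(T^{1/3}).
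\]

\emph{The trajectory.} Let $\tau=\lfloor1/(2\alpha')\rfloor=\Theta(T^{2/3})$. For $t<\tau$ we have $\frac12\le P_t\le1$. Hence $h\tau/4\le\hat x_\tau\le5h\tau/4$, that is, $\hat x_\tau=\Theta(T^{1/3})$.

Suppose that $\tau\le t\le T$ and that $x_s\in I_k$ for all $\tau\le s<t$. Then
\[
0\le\hat x_t-\hat x_\tau\le h/\alpha+hT\delta_k=O(T^{1/3}+\sqrt T/k)=o(\sqrt T),
\]
uniformly in $t$. Since $2R_k=o(T^{1/3})$, this places $x_t$ in $I_k$ when $k$ is large. By induction, $|F'(x_t)|=\delta_k$ for all $\tau\le t\le T$. Therefore
\[
\frac1T\sum_{t=1}^T\E|F'(x_t)|\ge\Big(\frac14-o(1)\Big)\delta_k\ge\frac{T^{-1/6}}{20k}
\]
for all large $k$, and $k=\log_2\log_2T$.
\end{proof}

\end{document}
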